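# Sharp integrability of higher order directional derivatives of strongly stable solutions in parametric programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a parametric nonlinear program near a KKT point at which the Mangasarian–Fromovitz constraint qualification holds and every Lagrange multiplier satisfies the strong second-order sufficient condition. Neither constant rank nor convexity is assumed. Let $k\ge 2$ and let the data be of class $C^{2k}$. On every segment near the reference parameter, the $k$-th order directional derivative of the optimal solution function exists almost everywhere and belongs to $L^{2/(2k-1)}$, with a bound independent of the segment. The same bound holds for the constant in the Taylor remainder. Both numbers are optimal: every larger exponent can fail for $C^\infty$ data, and every positive exponent can fail for $C^{2k-1}$ data. The proof shows that, along smooth curves, the solution is a continuous selection of finitely many functions from a critical Besov space.

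**Keywords:** parametric programming, sensitivity analysis, strong stability, non-unique multipliers, Besov regularity

**AMS subject classifications.** 90C31, 90C30, 49K40, 46E35

## 1. Introduction

We study the parametric program

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $g$ and $h$ take values in $\mathbb R^p$ and $\mathbb R^q$. Under the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second-order sufficient condition (SSOSC), Kojima [11] showed that $P_x$ has a locally unique solution $y(x)$ which is continuous in $x$. Such a solution is called strongly stable. Path-following methods and bilevel programming replace $y(x+sd)$ by a Taylor polynomial in $s$. They therefore need both the directional derivatives of $y$ and a bound on the remainder.

With linearly independent active gradients and strict complementarity, the implicit function theorem supplies both (Fiacco [6]). With non-unique multipliers, a strongly stable solution is still upper Lipschitz at each point (Robinson [16]), Hölder continuous of order $1/2$ (Gfrerer [8]) and directionally differentiable (Shapiro [17], Dempe [2]). An example in [16] shows that it need not be locally Lipschitz. Mestres, Allibhoy and Cortés [13] give a recent survey.

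The higher order theory has relied on the constant rank constraint qualification (CRCQ). Under CRCQ, Liu [12] and Ralph and Dempe [15] showed that $y$ is a continuous selection of finitely many smooth maps, so its directional derivatives are bounded. Khatana and Panda [10] compute the second-order directional derivative by a quadratic program, for convex problems with $C^3$ data satisfying CRCQ. Without CRCQ the second and higher derivatives can be unbounded, and we know of no published estimate of their size.

This paper determines their exact integrability. Assume MFCQ and SSOSC, and let the data be $C^{2k}$ with $k\ge2$. On every segment $x_t=x_0+td$, $0\le t\le 1$, near the reference parameter, Theorem 5.2 provides a function $H$ with

$$\Big|y(x_{t+s})-\sum_{j<k}s^j\,y^{[j]}(x_t;d)\Big|\le H(t)\,|s|^k,\qquad \int_0^1H(t)^{\frac{2}{2k-1}}\,dt\le C .$$

Here $y^{[j]}$ is the $j$-th order directional derivative. The first inequality holds for almost all $t$ and all $s$ with $t+s\in[0,1]$. The derivative $y^{[k]}$ exists almost everywhere and is bounded by $H$.

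In particular, for $C^4$ data the second-order directional derivative lies in $L^{2/3}$. Example 5.1 shows that $2/3$ cannot be increased. It also shows that if CRCQ is deleted from the hypotheses of [10], this derivative may lie in no $L^\beta$ with $\beta>0$. The corresponding statements hold for every $k\ge2$.

The main step is a substitute for the piecewise smoothness theorem of [12, 15]. A finite difference of the dual function measures the degeneracy of the constraints. We cut the parameter interval according to its size and rescale each piece so that one constraint can be eliminated. Decomposition, rescaling and induction are used in this way by Fefferman and Phong [5] for sums of squares and by Parusiński and Rainer [14] for roots of polynomials. The estimates of Ghisi and Gobbino [9] for radicals are also related. Here the essential point is that the costs of the pieces can be summed at the critical exponent.

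Section 2 contains the notation and assumptions. Section 3 proves a covering lemma, which is used in Section 4 to obtain the piecewise structure of $y$. The higher order estimates and the examples are in Section 5.

## 2. Preliminaries

Let $L=f+u^Tg+v^Th$ be the Lagrange function, and let $\bar y$ be a KKT point of $P_{\bar x}$.

**Notations**

- $I_x(y)=\{i: g_i(x,y)=0\}$ and $J(u)=\{i:u_i>0\}$. The set of Lagrange multipliers $(u,v)$ at $(x,y)$ is $U_x(y)$.
- $G_W=((g_i)_{i\in W},h)$ for an index set $W$. Gradients are row vectors.
- $|\cdot|$ is the Euclidean norm of a vector or matrix. For an interval $I$, $|I|$ is its length and $\lambda I$ is the concentric interval of length $\lambda|I|$.
- $\|F\|_j$ is the largest supremum norm of a partial derivative of $F$ of order at most $j$.
- $r\ge3$ is an integer, and $\gamma:=2/(r-1)\le1$.
- $c$ and $C$ are positive constants which may change from line to line.

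On a fixed compact convex set with non-empty interior, we use the standard interpolation inequality

$$\|F\|_j\le C\big(\sup|F|+\sup|\nabla^jF|\big).\tag{1}$$

**Assumptions**

- **(A1)** $f$, $g$ and $h$ are of class $C^r$ near $(\bar x,\bar y)$.
- **(A2)** MFCQ holds at $(\bar x,\bar y)$: the matrix $\nabla_yh$ has full row rank, and some $d_y\in\ker\nabla_yh$ satisfies $\nabla_yg_i\,d_y<0$ for all $i\in I_{\bar x}(\bar y)$.
- **(A3)** SSOSC holds at $(\bar x,\bar y)$: for every $(u,v)\in U_{\bar x}(\bar y)$, the matrix $\nabla^2_{yy}L$ is positive definite on $\ker\nabla_yG_{J(u)}$.

The next theorem records the known results that we need.

**Theorem 2.1.** *Suppose A1–A3 hold.*

*(i) (Kojima [11].) There is a continuous map $y(\cdot)$ near $\bar x$, with $y(\bar x)=\bar y$, such that $y(x)$ is a local minimizer of $P_x$ and is its only KKT point in a fixed neighborhood of $\bar y$.*

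*(ii) (Robinson [16].) The sets $U_x(y(x))$ are non-empty and uniformly bounded for $x$ near $\bar x$.*

Put $y^{[0]}(x;d)=y(x)$ and define recursively

$$y^{[k]}(x;d):=\lim_{s\downarrow0}\ s^{-k}\Big(y(x+sd)-\sum_{j<k}s^jy^{[j]}(x;d)\Big)$$

when the limit exists. For $k=2$ this is the derivative $y''(x;d)$ of [10].

**Lemma 2.1.** *Suppose A1–A3 hold. There is $M\ge1$ such that, for all $x$ near $\bar x$, all $(u,v)\in U_x(y(x))$ and $W=I_x(y(x))$,*

$$\nabla^2_{yy}L+M\,(\nabla_yG_W)^T\nabla_yG_W\succeq M^{-1}\mathrm{Id}\qquad\text{at }(x,y(x),u,v).$$

*Proof.* Otherwise there are $x_\nu\to\bar x$ and multipliers $(u_\nu,v_\nu)$ violating the inequality with $M=\nu$. By Theorem 2.1 we may assume $(u_\nu,v_\nu)\to(u,v)\in U_{\bar x}(\bar y)$. By A3 and Finsler's lemma, the matrix $\nabla^2_{yy}L+\rho(\nabla_yG_{J(u)})^T\nabla_yG_{J(u)}$ is positive definite at the limit for some $\rho$. For large $\nu$ we have $J(u)\subseteq I_{x_\nu}(y(x_\nu))$. Enlarging $\rho$ or the index set only increases the matrix, so continuity gives a contradiction. □

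From now on, $N$ is a small closed ball centered at $\bar x$ on which Theorem 2.1 and Lemma 2.1 hold. We choose it so that the data are $C^r$ near $N\times N'$, where $N'$ is a closed ball containing $y(N)$ in its interior.

## 3. Covering of the parameter interval

In the application, $A$ will be the constraint Jacobian and $\Psi$ a finite difference of the dual function. Dyadic intervals are closed subintervals of $[0,1]$.

**Lemma 3.1.** *Let $M\ge 1$, and let $\Psi\in C^r[0,1]$ and $A\in C^{r-1}[0,1]$ be vector-valued functions with*

$$\|\Psi\|_r\le M,\qquad\|A\|_{r-1}\le M,\qquad |A|^2\le M|\Psi|.$$

*Put $E=\{t:0<|\Psi(t)|\le M|A(t)|^2\}$. There are a family $\mathcal I$ of dyadic intervals covering $E$ and numbers $\varepsilon_I>0$ such that:*

*(i) $|I|^r\le\varepsilon_I^2\le|\Psi|\le2\varepsilon_I^2$ on each $I\in\mathcal I$;*

*(ii) $\mathcal I$ splits into at most $C$ subfamilies, in each of which the intervals $3I$ are pairwise disjoint;*

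*(iii) $\sum_{I\in\mathcal I}\big(\varepsilon_I|I|^{-1/2}\big)^\gamma\le C$.*

*The constant $C$ depends only on $r$, $M$ and the dimensions.*

*Proof.* Write $w=|\Psi|$ and $I^*=5I\cap[0,1]$, and let $\hat I$ be the dyadic parent of $I$. Call $I$ *admissible* if

$$\max_{I^*}w\le2\min_{I^*}w\quad\text{and}\quad|I|^r\le\min_{I^*}w .$$

Let $\mathcal I$ consist of the maximal admissible dyadic intervals that meet $E$, and put $\varepsilon_I^2=\min_{I^*}w$. These intervals cover $E$, have disjoint interiors and satisfy (i).

Suppose $I,J\in\mathcal I$, $3I\cap3J\ne\emptyset$ and $|J|\le|I|/8$. Then $5\hat J\subseteq5I$, so $\hat J$ is admissible, contrary to maximality. Thus intervals whose triples meet have comparable lengths, and no point lies in more than $C$ triples. Order $\mathcal I$ by non-increasing length. An earlier triple that meets $3I$ contains an endpoint of $3I$, so there are at most $2C$ such triples. Greedy coloring gives (ii).

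We prove (iii) in three steps.

*Step 1: normalization.* Let $\Lambda=2^{r+1}e^{11}M$. The intervals with $\varepsilon_I^2\le\Lambda|I|^r$ contribute at most $C\sum|I|\le C$. Call the other members of $\mathcal I$ *steep*.

A steep interval is not $[0,1]$, because $w\le M$. Its parent violates the first admissibility condition. Indeed, otherwise $\min_{\hat I^*}w\ge\varepsilon_I^2/2>|\hat I|^r$, and $\hat I$ would be admissible. Consequently

$$\varepsilon_I^2\le\max_{\hat I^*}w\le 20\,|I|\max_{\hat I^*}|\Psi'|\qquad\text{for steep }I.\tag{2}$$

Each steep interval lies in a maximal dyadic interval $Q$ with $\max_Qw>\Lambda|Q|^r$. Again $Q\neq[0,1]$, so maximality gives $\max_Qw\le2^r\Lambda|Q|^r$. These intervals $Q$ have disjoint interiors. It suffices to show that the steep intervals in one such $Q$ contribute at most $C|Q|$.

Map $Q$ affinely onto $[0,1]$, divide $\Psi$ by $|Q|^r$, and divide $A$ and all $\varepsilon_I$ by $|Q|^{r/2}$. This divides the sum by $|Q|$. It preserves (2) and the inequalities between $|A|^2$ and $w$. We keep the same notation, and must now bound the sum by $C$.

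Let $K\subseteq[-5,6]$ be the image of $11Q\cap[0,1]$. It contains all the sets $\hat I^*$ in question. On $K$ we have $|\Psi^{(r)}|\le M$ and $|A^{(r-1)}|\le M$, and on $[0,1]$ both $\Psi$ and $A$ are bounded by $C$. By (1) and integration,

$$\|\Psi\|_r+\|A\|_{r-1}\le C\quad\text{on }K.\tag{3}$$

Moreover $\max_{j<r}|\Psi^{(j)}(t)|>1$ at every $t\in K$. Otherwise Taylor's formula would give $w\le Me^{11}<\Lambda$ on $K$.

*Step 2: steep intervals lie near finitely many points.* By (3) and the last observation, $K$ splits into at most $C$ intervals, on each of which some component $\psi$ of $\Psi$ satisfies $|\psi^{(j)}|\ge c$ for some $j<r$. Let $Z$ consist of the endpoints of these intervals, together with the zeros of the corresponding $\psi,\dots,\psi^{(j-1)}$ in each of them. Rolle's theorem gives $\#Z\le C$.

If $|\varphi'|\ge\mu$ on an interval where $\varphi$ has no zero, then $|\varphi|\ge\mu\varrho$ at distance at least $\varrho$ from the endpoints. Applying this $j$ times with $\varrho=\operatorname{dist}(t,Z)/r$ gives

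$$w(t)\ge c\operatorname{dist}(t,Z)^{r-1}\qquad(t\in K).\tag{4}$$

For $\zeta\in Z$, let $T_\zeta$ be the Taylor polynomial of $\Psi$ at $\zeta$ of degree $r-1$. Let $R$ consist of $Z$ and the real parts of the complex roots of all non-zero components of the $T_\zeta$. Then $\#R\le C$.

Take $t\in K\setminus R$ and a nearest point $\zeta\in Z$. By (4), both $|\Psi(t)-T_\zeta(t)|$ and $|\Psi'(t)-T_\zeta'(t)|$ are at most $Cw(t)$. Logarithmic differentiation of each component gives $|T_\zeta'(t)|\le(r-1)|T_\zeta(t)|/\operatorname{dist}(t,R)$. Hence

$$|\Psi'(t)|\le Cw(t)/\operatorname{dist}(t,R).$$

Together with (2) and (3), this shows that every steep $I$ satisfies

$$\operatorname{dist}(I,R)\le C|I|\quad\text{and}\quad\varepsilon_I^2\le C|I|.\tag{5}$$

*Step 3: summation.* Fix $\zeta\in R$ and any finite collection of steep intervals with $\operatorname{dist}(I,\zeta)\le C|I|$. There are boundedly many of each length. Let $I_0$ be a shortest one, and choose $t_0\in I_0$. For any $I$ in the collection choose $t\in I\cap E$. Then $|t-t_0|\le C|I|$, and $A$ is Lipschitz by (3). Using (i) and (5),

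$$\varepsilon_I\le C|A(t)|\le C|A(t_0)|+C|I|\le C\varepsilon_{I_0}+C|I|\le C\big(|I_0|^{1/2}+|I|\big).$$

Thus $\varepsilon_I|I|^{-1/2}\le C(|I_0|/|I|)^{1/2}+C|I|^{1/2}$. Summing the $\gamma$-th powers over the dyadic lengths between $|I_0|$ and $1$ gives two bounded geometric sums. Since $\#R\le C$, (iii) follows. □

The function $A$ is essential in Step 3. For $\Psi(t)=t$, the sum over all maximal admissible intervals diverges.

## 4. Piecewise structure of optimal solution function

We first describe the pieces. The following atoms are of the type introduced by Frazier and Jawerth [7].

Let $I\subseteq[0,1]$ be a closed interval of positive length and let $a>0$. An *$(I,a)$-atom* is a function $\varphi\in C^{r-1}(\mathbb R)$, supported in $3I$, with $|\varphi^{(j)}|\le a|I|^{-j}$ for $0\le j\le r-1$. Put

$$[F]:=\inf\Big\{\sum_\nu\big(a_\nu|I_\nu|^{-1/2}\big)^\gamma\ :\ F=\sum_\nu\varphi_\nu,\ \ \varphi_\nu\text{ an }(I_\nu,a_\nu)\text{-atom}\Big\}.$$

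Since $\gamma\le1$, a series of finite cost converges uniformly. Its sum is continuous and is supported in $[-1,2]$.

A set $S\subseteq[0,1]\times\mathbb R$ is called *$K$-regular* if it is covered by the graphs of at most $K$ functions $F$ with $[F]\le K$. We use two facts.

**(a)** A function $F\in C^{r-1}[0,1]$ is the restriction of a $([0,1],C\|F\|_{r-1})$-atom. To see this, extend it by Taylor polynomials and multiply by a cutoff.

**(b)** Let $[F]<\infty$, let $\varepsilon>0$, and let $I\subseteq[0,1]$ have left endpoint $t_I$. Then $F_I(t)=\varepsilon F((t-t_I)/|I|)$ is supported in $3I$, and
$$[F_I]\le\big(\varepsilon|I|^{-1/2}\big)^\gamma[F].$$

Hence, to prove regularity with a controlled constant, we may split $S$ into boundedly many parts. We may also stretch a parameter interval of length at least $c$ onto $[0,1]$.

### 4.1. Problems with equality constraints

An *$M$-system* consists of functions $f,G\in C^r$ and $\Phi\in C^{r-1}$ on $[0,1]\times\mathbb R^m$, with values in $\mathbb R$, $\mathbb R^l$ and $\mathbb R$, such that $\|f\|_r,\|G\|_r,\|\Phi\|_{r-1}\le M$. We allow $m=0$ and $l=0$. In this subsection $L=f+u^TG$. A triple $(t,y,u)$ is *stable* if

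$$|y|,|u|\le M,\qquad G(t,y)=0,\qquad\nabla_yL(t,y,u)=0,\qquad\nabla^2_{yy}L(t,y,u)\succeq M^{-1}\mathrm{Id}.$$

No condition is placed on the rank of $\nabla_yG$.

**Lemma 4.1.** *For every $M$-system, the set $\{(t,\Phi(t,y)):(t,y,u)\text{ is stable}\}$ is $K$-regular, with $K$ depending only on $r,m,l,M$.*

*Proof.* We use induction on $l$, for all $m$ and $M$ together. All constants depend only on $r,m,l,M$.

*Step 1: localization.* Let $\delta>0$ be a small constant, fixed below. Split the stable triples into boundedly many groups. In each group, $t$ ranges in an interval of length between $\delta/2$ and $\delta$, and $(y,u)$ ranges in a set of diameter at most $\delta$. It suffices to treat one group.

Choose $(t_0,y_0,u_0)$ in the group. Replacing $f$ by $f+u_0^TG$ and $u$ by $u-u_0$, we may assume $u_0=0$. Since $r\ge3$, there is $\rho>0$, independent of $\delta$, such that

$$\nabla^2_{yy}L\succeq(2M)^{-1}\mathrm{Id}\quad\text{when }|t-t_0|,\ |y-y_0|,\ |u|\le\rho .$$

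For $|t-t_0|,|u|\le\delta$ we have $|\nabla_yL(t,y_0,u)|\le C\delta$. For small $\delta$, the function $L(t,\cdot,u)$ therefore has exactly one critical point $Y(t,u)$ in the ball $|y-y_0|\le\rho$, and this point is interior. Every triple of the group has $y=Y(t,u)$.

Define

$$Y_0(t)=Y(t,0),\qquad b(t)=G(t,Y_0(t)),\qquad A(t)=\nabla_yG(t,Y_0(t)).$$

Since $\nabla_yL(t,Y_0,u)=u^TA$, the bounds on the Hessian give

$$c|A^Tu|\le|Y(t,u)-Y_0(t)|\le2M|A^Tu|.\tag{6}$$

In particular $|\nabla_yG(t,Y(t,u))-A(t)|\le C\delta|A(t)|$, with $C$ independent of $\delta$. We fix $\delta$ so small that also

$$|\nabla_yG(t,Y(t,u))|\ge\tfrac12|A(t)|\qquad(|u|\le\delta).\tag{7}$$

Finally, we stretch the parameter interval of the group onto $[0,1]$.

*Step 2: the dual function.* Put $\psi(t,u)=L(t,Y(t,u),u)$. The implicit function theorem gives $\|Y(\cdot,u)\|_{r-1}\le C$, and hence $\|A\|_{r-1}\le C$. Since $\partial_t\psi=(\partial_tL)(t,Y(t,u),u)$, the dual function loses no derivative: $\|\psi(\cdot,u)\|_r\le C$.

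Let $e_1,\dots,e_l$ be the standard basis of $\mathbb R^l$. Let $\Psi(t)\in\mathbb R^{2l}$ have the components $\psi(t,\pm\delta e_i)-\psi(t,0)$. The difference $L(t,Y_0,u)-\psi(t,u)$ is comparable to $|Y_0-Y(t,u)|^2$. By (6),

$$c|A^Tu|^2\le\psi(t,0)+u^Tb-\psi(t,u)\le C|A^Tu|^2 .$$

Adding these inequalities for $u=\delta e_i$ and $u=-\delta e_i$ gives $|A|^2\le C|\Psi|$. Using them separately then gives

$$c\big(|b|+|A|^2\big)\le|\Psi|\le C\big(|b|+|A|^2\big)\quad\text{on }[0,1].\tag{8}$$

At a triple of the group, $G(t,y)=0$ and $|y-Y_0|\le C|A|$. Taylor's formula gives $|b|\le C|A|^2$, so

$$|\Psi(t)|\le C|A(t)|^2\quad\text{at every triple of the group}.\tag{9}$$

Let $F_0(t)=\Phi(t,Y_0(t))$, extended as in (a), so that $[F_0]\le C$. If $A(t)=0$, then $y=Y_0(t)$ by (6), and $\Phi(t,y)=F_0(t)$. This settles the cases $l=0$ and $m=0$.

By (8) and (9), Lemma 3.1 applies to $\Psi$ and $A$, with a set $E$ that contains the parameter of every remaining triple. Let $\mathcal I$ be the resulting family.

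*Step 3: rescaling.* Fix $I\in\mathcal I$, and write $\ell=|I|$ and $\varepsilon=\varepsilon_I$. Lemma 3.1(i) gives

$$\ell^r\le\varepsilon^2,\qquad\ell^{r-1}\le\varepsilon\le C.\tag{10}$$

Let $P$ be the Taylor polynomial of $Y_0$ at $t_I$ of degree $r-2$. Its coefficients are bounded, and $|Y_0-P|\le C\ell^{r-1}\le C\varepsilon$ on $I$. Substitute $t=t_I+\ell\tau$ and $y=P(t)+\varepsilon z$, and define functions of $(\tau,z)$ by

$$\tilde f=\frac{f(t,y)-\psi(t,0)}{\varepsilon^2},\qquad\tilde G=\frac{G(t,y)}{\varepsilon^2},\qquad\tilde\Phi=\frac{\Phi(t,y)-F_0(t)}{\varepsilon}.$$

By (8), $|A|\le C\varepsilon$ and $|b|\le C\varepsilon^2$ on $I$. By (6), the triples of the group with $t\in I$ have $|z|\le C_1$ for a constant $C_1$.

Consider the set $0\le\tau\le1$, $|z|\le C_1+1$. There $|y-Y_0(t)|\le C\varepsilon$. Since $\nabla_yf(t,Y_0)=0$, Taylor's formula at $Y_0(t)$ shows that $\tilde f$, $\tilde G$ and $\tilde\Phi$ are bounded by $C$.

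A derivative of $\tilde f$ or $\tilde G$ of total order $r$, and of order $j$ in $z$, is bounded by $C\ell^{r-j}\varepsilon^{j-2}$. A derivative of $\tilde\Phi$ of total order $r-1$, and of order $j$ in $z$, is bounded by $C\ell^{r-1-j}\varepsilon^{j-1}$. All these quantities are bounded by (10). So (1) gives, on this set and uniformly in $I$,

$$\|\tilde f\|_r+\|\tilde G\|_r+\|\tilde\Phi\|_{r-1}\le C.\tag{11}$$

Put $\tilde L=\tilde f+u^T\tilde G$. At the transformed triples,

$$\tilde G=0,\qquad\nabla_z\tilde L=0,\qquad\nabla^2_{zz}\tilde L=\nabla^2_{yy}L\succeq M^{-1}\mathrm{Id}.$$

In addition, (7), (9) and Lemma 3.1(i) give

$$|\nabla_z\tilde G|\ge\frac{|A(t)|}{2\varepsilon}\ge c.\tag{12}$$

*Step 4: elimination of a constraint.* At a transformed point $(\tau_0,z_0)$, (12) gives indices $i,j$ with $|\partial\tilde G_i/\partial z_j|\ge c$. Let $z'$ denote the coordinates other than $z_j$.

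By (11) and the implicit function theorem, there are a constant $\eta\in(0,1)$ and a function $\chi(\tau,z')$ with the following properties. It is defined for $\tau\in[0,1]$, $|\tau-\tau_0|\le\eta$ and $|z'-z_0'|\le2\eta$, and $\|\chi\|_r\le C$. Its graph $z_j=\chi(\tau,z')$ lies in $\{\tilde G_i=0,\ |z|\le C_1+1\}$ and contains every zero of $\tilde G_i$ within distance $\eta$ of $(\tau_0,z_0)$. Boundedly many such neighborhoods cover all transformed points.

Write the graph as $z=\iota(\tau,z')$. Substitute it into $\tilde f$, $\tilde\Phi$ and the other $l-1$ constraints. The new Lagrange function is $\tilde L(\tau,\iota(\tau,z'),u)$, because $\tilde G_i$ vanishes on the graph. At the points in question, its gradient in $z'$ is zero and its Hessian is

$$(\nabla_{z'}\iota)^T\,\nabla^2_{zz}\tilde L\ \nabla_{z'}\iota\succeq M^{-1}\mathrm{Id}.$$

After a cutoff in $z'$ and a stretching of $\tau$, these points are stable triples of a $C$-system with $l-1$ constraints.

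The induction hypothesis now gives an integer $K'$, independent of $I$, and functions $F_{I,1},\dots,F_{I,K'}$ with $[F_{I,\kappa}]\le K'$. At every transformed triple, $\tilde\Phi(\tau,z)=F_{I,\kappa}(\tau)$ for some $\kappa$.

*Step 5: assembly.* For each subfamily $\mathcal I_\alpha$ in Lemma 3.1(ii) and each $\kappa\le K'$, put

$$F^{\alpha,\kappa}(t)=F_0(t)+\sum_{I\in\mathcal I_\alpha}\varepsilon_I\,F_{I,\kappa}\Big(\frac{t-t_I}{|I|}\Big).$$

By (b) and Lemma 3.1(iii), $[F^{\alpha,\kappa}]\le C$. The terms of the sum have disjoint supports. Thus a triple of the group with $t\in I\in\mathcal I_\alpha$ satisfies $\Phi(t,y)=F^{\alpha,\kappa}(t)$ for some $\kappa$. These functions and $F_0$ give the required cover. □

### 4.2. The general problem

**Theorem 4.1.** *Suppose A1–A3 hold. Let $x(\cdot):[0,1]\to N$ be a $C^r$ curve, and let $\Phi$ be a real $C^{r-1}$ function on $\mathbb R^n\times\mathbb R^m$. Then the graph of $t\mapsto\Phi(x(t),y(x(t)))$ is $K$-regular. The constant $K$ depends on the curve only through a bound for $\|x(\cdot)\|_r$.*

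*Proof.* Take $M$ from Lemma 2.1. For each $W\subseteq\{1,\dots,p\}$, consider the objective $f+\frac M2|G_W|^2$, the equality constraints $G_W=0$, and the function $\Phi$. Substitute $x=x(t)$ and multiply by a cutoff in $y$ that is supported in $N'$ and equals $1$ near $y(N)$. This gives a $C$-system.

Let $W=I_{x(t)}(y(x(t)))$ and let $(u,v)$ be a multiplier. By Theorem 2.1(ii) and Lemma 2.1, the triple $\big(t,y(x(t)),(u_W,v)\big)$ is stable for this system when $C$ is large enough. Apply Lemma 4.1 to the $2^p$ systems and take the union. □

## 5. Higher order properties of optimal solution function

Let $\mathcal D_\nu$, $\nu\ge0$, be the set of closed subintervals of $[0,1]$ of length $2^{-\nu}$ with endpoints in $2^{-\nu-1}\mathbb Z$, and let $\mathcal D=\bigcup_\nu\mathcal D_\nu$. Every subinterval of $[0,1]$ of length at most $2^{-\nu-1}$ lies in a member of $\mathcal D_\nu$. For a continuous real function $F$ on $[0,1]$, put

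$$e(F,Q)=\min_{\deg P\le r-2}\ \max_Q|F-P|,\qquad B(F)=\max_{[0,1]}|F|^\gamma+\sum_{Q\in\mathcal D}\big(e(F,Q)\,|Q|^{-1/2}\big)^\gamma .$$

Finiteness of $B(F)$ is the description of the Besov space $B^{r/2}_{\gamma,\gamma}$ by local approximation (see Triebel [18]). Only the definition is used below. Since $\gamma\le1$, $B$ is subadditive over uniformly convergent series.

**Lemma 5.1.** *$B(F)\le C[F]$, where $C$ depends only on $r$.*

*Proof.* It suffices to treat an $(I,a)$-atom $\varphi$.

For each length $|Q|\ge|I|$, at most $C$ intervals $Q$ meet $3I$, and $e(\varphi,Q)\le a$. These contribute at most $C(a|I|^{-1/2})^\gamma$ in total.

For each length $|Q|<|I|$, at most $C|I|/|Q|$ intervals meet $3I$, and $e(\varphi,Q)\le a(|Q|/|I|)^{r-1}$. Their contribution is at most

$$C\big(a|I|^{-1/2}\big)^\gamma\,(|Q|/|I|)^{(r-3/2)\gamma-1}.$$

The last exponent equals $(r-2)/(r-1)>0$, so the sum over lengths converges. Finally, $\max|\varphi|\le a|I|^{-1/2}$. □

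The solution may switch between its pieces infinitely often. The next lemma controls these switches. It is close in spirit to the theorem of Bourdaud and Meyer [1] on the map $F\mapsto|F|$.

**Lemma 5.2.** *Let $F,F_1,\dots,F_K$ be continuous on $[0,1]$, with $F(t)\in\{F_1(t),\dots,F_K(t)\}$ for every $t$. Then $B(F)\le C\sum_iB(F_i)$, where $C$ depends only on $r$ and $K$.*

*Proof.* For a continuous $V$, put $\sigma(Q)=|Q|^{-1/2}\max_Q|V|$ if $V$ has a zero in $Q$, and $\sigma(Q)=0$ otherwise. We first prove

$$\sum_{Q\in\mathcal D}\sigma(Q)^\gamma\le CB(V).\tag{13}$$

Let $\nu_0\ge2$ be an integer and $0<\eta\le2^{-\nu_0}$, both chosen below. Take $Q\in\mathcal D_\nu$ with $\sigma(Q)>0$. Let $\mu=\max_Q|V|$, and let $P$ be a best approximating polynomial on $Q$. We estimate $\sum\sigma(Q')^\gamma$ over those $Q'\in\mathcal D_{\nu+\nu_0}$ that lie in $Q$.

Suppose $e(V,Q)\le\eta\mu$. Then $\mu/2\le\max_Q|P|\le2\mu$. The zeros of $V$ in $Q$ lie in $\{|P|\le\eta\mu\}\cap Q$, which has at most $r$ components. For any subinterval $J\subseteq Q$,

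$$\max_Q|P|\le C(|Q|/|J|)^{r-2}\max_J|P|.$$

So if $\eta$ is small in terms of $\nu_0$ and $r$, each component has length at most $2^{-\nu_0}|Q|$. Then at most $5r$ intervals $Q'$ contain a zero of $V$. On each of them, Markov's inequality gives $\max_{Q'}|V|\le C2^{-\nu_0}\mu$. Therefore

$$\sum\sigma(Q')^\gamma\le C2^{-\nu_0\gamma/2}\sigma(Q)^\gamma,$$

with $C$ independent of $\nu_0$. Fix $\nu_0$ so that this factor is at most $1/2$, and then fix $\eta$.

If instead $e(V,Q)>\eta\mu$, then directly $\sum\sigma(Q')^\gamma\le C\big(e(V,Q)|Q|^{-1/2}\big)^\gamma$.

Let $S_\nu=\sum_{Q\in\mathcal D_\nu}\sigma(Q)^\gamma$. Every $Q'\in\mathcal D_{\nu+\nu_0}$ lies in some $Q\in\mathcal D_\nu$, so

$$S_{\nu+\nu_0}\le\tfrac12S_\nu+C\sum_{Q\in\mathcal D_\nu}\big(e(V,Q)|Q|^{-1/2}\big)^\gamma .$$

Also $S_\nu\le C\max|V|^\gamma$ for $\nu<\nu_0$. Sum over finitely many $\nu$, absorb the first term on the right, and pass to the limit. This proves (13).

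Now fix $Q\in\mathcal D$. The non-empty sets among $\{t\in Q:F(t)=F_i(t)\}$ are closed and cover the connected set $Q$. So any two of them are joined by a chain in which consecutive sets intersect. For consecutive indices $i,j$, the function $F_i-F_j$ has a zero in $Q$. Comparing $F$ with one piece along these chains gives

$$e(F,Q)\le\sum_ie(F_i,Q)+\sum_{i,j:\ 0\in(F_i-F_j)(Q)}\ \max_Q|F_i-F_j| .$$

Apply (13) to each $V=F_i-F_j$. □

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, the function $F(t)=\Phi(x(t),y(x(t)))$ satisfies $B(F)\le C$. In particular this holds for each component of $y(x(t))$. The constant depends on the curve only through a bound for $\|x(\cdot)\|_r$.*

*Proof.* The function $F$ is continuous by Theorem 2.1. Combine Theorem 4.1 with Lemmas 5.1 and 5.2. □

We now obtain the main result.

**Theorem 5.2.** *Let $k\ge2$, and suppose A1–A3 hold with $r=2k$. There is a constant $C$ with the following property. For every segment $x_t=x_0+td$, $0\le t\le1$, contained in $N$, there is a measurable function $H:[0,1]\to[1,\infty]$ with*

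$$\int_0^1H(t)^{\frac2{2k-1}}\,dt\le C,$$

*such that at every $t<1$ with $H(t)<\infty$:*

*(i) the derivatives $y^{[1]}(x_t;d),\dots,y^{[k]}(x_t;d)$ exist, and $|y^{[k]}(x_t;d)|\le H(t)$;*

*(ii) for all $s$ with $t+s\in[0,1]$,*
$$\Big|y(x_{t+s})-\sum_{j<k}s^jy^{[j]}(x_t;d)\Big|\le H(t)\,|s|^k .$$

*Proof.* Segments in $N$ have uniformly bounded $C^r$ norms. Let $F$ be a component of $y(x_t)$, and put

$$H_F(t)=\max|F|+\sum_{Q\in\mathcal D,\ Q\ni t}e(F,Q)\,|Q|^{-k}.$$

Here $\gamma=2/(2k-1)\le1$ and $1-k\gamma=-\gamma/2$. Theorem 5.1 gives

$$\int_0^1H_F^\gamma\,dt\le\max|F|^\gamma+\sum_Qe(F,Q)^\gamma|Q|^{1-k\gamma}=B(F)\le C .$$

The passage from $H_F$ to a Taylor expansion is the usual telescoping argument for such maximal functions (DeVore and Sharpley [4]). We give the details.

Fix $t$ with $H_F(t)<\infty$. Choose $Q_\nu\in\mathcal D_\nu$ containing $[t-2^{-\nu-2},t+2^{-\nu-2}]\cap[0,1]$, and let $P_\nu$ be a best approximating polynomial on $Q_\nu$. Put

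$$a_\nu=2^{\nu k}\big(e(F,Q_\nu)+e(F,Q_{\nu+1})\big),$$

so that $\sum a_\nu\le2H_F(t)$. The interval $Q_\nu\cap Q_{\nu+1}$ contains $t$ and has length at least $2^{-\nu-3}$. Markov's inequality gives

$$|(P_{\nu+1}-P_\nu)^{(j)}(t)|\le C2^{\nu(j-k)}a_\nu,\qquad|P_0^{(j)}(t)|\le C\max|F| .$$

For $j\le k$, the numbers $P_\nu^{(j)}(t)/j!$ therefore converge to limits $c_j$, with

$$|c_j|\le CH_F(t),\qquad\big|c_j-P_\nu^{(j)}(t)/j!\big|\le C2^{\nu(j-k)}\sum_{i\ge\nu}a_i .$$

For $j>k$, we have $|P_\nu^{(j)}(t)|\le C\max|F|+C\sum_{i<\nu}2^{i(j-k)}a_i$.

Let $2^{-\nu-3}<|s|\le2^{-\nu-2}$ and $t+s\in[0,1]$. Comparing $F(t+s)$ with $P_\nu(t+s)$ gives

$$\Big|F(t+s)-\sum_{j\le k}c_js^j\Big|\le C|s|^k\Big(\sum_{i\ge\nu}a_i+\sum_{i<\nu}2^{i-\nu}a_i+2^{-\nu}\max|F|\Big).$$

The last factor tends to zero as $\nu\to\infty$. Hence $c_j$ is the corresponding component of $y^{[j]}(x_t;d)$ for $j\le k$.

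The same factor is at most $CH_F(t)$, which gives the remainder bound for $|s|\le1/4$. For $|s|>1/4$, that bound follows from $|c_j|\le CH_F(t)$. Take $H=1+C\sum_FH_F$, the sum being over the components. □

By Theorem 5.1, the same proof applies to $\Phi(x,y(x))$ for any $\Phi\in C^{2k-1}$, for example the upper-level objective of a bilevel program.

For $k=2$, Chebyshev's inequality shows that the linear predictor has error at most $\lambda s^2$ for every step $s$ within the segment, outside a set of starting points of measure at most $C\lambda^{-2/3}$. Equidistribution, a standard device in free-knot approximation [3], gives a global statement.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.2, for every integer $n_0\ge1$ the interval $[0,1]$ splits into $n_0$ intervals $J$ with the following property. Each $J$ contains a point at which the Taylor polynomial of $y(x_t)$ of degree $k-1$ has error at most $Cn_0^{-k}$ on all of $J$.*

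*Proof.* Since $H\ge1$ and $1/k\le2/(2k-1)$, we have $\int_0^1 H^{1/k}\le C$. Choose the intervals so that $\int_JH^{1/k}\le C/n_0$. Each has an interior point $t$ with $H(t)^{1/k}|J|\le C/n_0$. Apply Theorem 5.2(ii) at this point. □

The following example shows that neither the exponent nor the smoothness in Theorem 5.2 can be improved.

**Example 5.1.** Let $x\in\mathbb R$, and consider

$$\min_{y\in\mathbb R^2}\ \tfrac12\big(y_1-a(x)\big)^2+y_2\quad\text{s.t.}\quad-y_2\le0,\qquad y_1^2-b(x)-y_2\le0 .$$

The problem is convex in $y$ and has a unique solution. MFCQ holds with $d_y=(0,1)^T$. Stationarity reads

$$u_1+u_2=1,\qquad(1+2u_2)y_1=a(x).$$

At least one multiplier is positive. A non-zero vector annihilated by either constraint gradient has non-zero first coordinate. Since $\nabla^2_{yy}L=\operatorname{diag}(1+2u_2,0)$, SSOSC holds at every $x$. The KKT conditions give

$$y(x)=\big(\sqrt{b(x)},\,0\big)\qquad\text{whenever }a(x)>0\text{ and }a(x)^2/9\le b(x)\le a(x)^2.\tag{14}$$

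Take $\bar x=0$. Choose $\chi\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac18,\frac18]$. For $j\ge3$ put $\chi_j(x)=\chi(2^jx-1)$ and $\ell_j=2^{-j^3}$. The functions $\chi_j$ have disjoint supports, which accumulate at $0$.

*(i) The exponent is optimal, even for $C^\infty$ data.* Let $\delta_j=2^{-j^2}$ and

$$a=3\sum_j\sqrt{\delta_j\ell_j}\,\chi_j,\qquad b=\sum_j\delta_j\,(x-2^{-j})\,\chi_j .$$

Both functions are $C^\infty$. On the interval $\ell_j<x-2^{-j}<9\ell_j$, (14) gives $y_1=\sqrt{\delta_j(x-2^{-j})}$. The integral of $|y^{[k]}(x;1)|^\beta$ over this interval is therefore at least

$$c\,\delta_j^{\beta/2}\,\ell_j^{\,1-(k-1/2)\beta}.$$

This tends to infinity when $\beta>2/(2k-1)$. So for this single problem, $y^{[k]}(\cdot\,;1)\notin L^\beta(0,\eta)$ for every $k\ge2$, every $\beta>2/(2k-1)$ and every $\eta>0$.

*(ii) The smoothness $C^{2k}$ is optimal.* Fix $k\ge2$, let $\varepsilon_j=2^{j^2}\ell_j^{\,k}$, and put

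$$a=3\sum_j\varepsilon_j\chi_j,\qquad b=\sum_j\varepsilon_j^2\big(2+\sin(x/\ell_j)\big)^2\chi_j .$$

Then $a\in C^\infty$. The $i$-th derivative of the $j$-th term of $b$ is $O(4^{j^2}\ell_j^{\,2k-i})$. Hence $b\in C^{2k-1}$, and by interpolation $b^{(2k-1)}$ is Hölder continuous of every order less than $1$.

On the interval $|2^jx-1|\le\frac18$, (14) gives $y_1=\varepsilon_j(2+\sin(x/\ell_j))$. The integral of $|y^{[k]}(x;1)|^\beta$ over this interval is at least $c\,2^{\beta j^2-j}$. So $y^{[k]}(\cdot\,;1)\notin L^\beta(0,\eta)$ for every $\beta>0$ and every $\eta>0$. For $k=2$, this problem satisfies every assumption of [10] except CRCQ.

## 6. Conclusion

Under MFCQ and SSOSC, the effect of removing the constant rank condition on higher order sensitivity can be stated exactly. For $k\ge2$, data of class $C^{2k}$ place the $k$-th order directional derivative and the Taylor remainder constant in $L^{2/(2k-1)}$, uniformly over nearby segments. Smoother data do not raise this exponent, and data of class $C^{2k-1}$ guarantee no positive exponent. With suitably placed nodes, Taylor polynomials still approximate the solution path at the rate available for a $C^k$ function.

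The estimates are taken along curves and concern finitely many smooth constraints. Corollary 5.1 proves that good nodes exist but does not give an algorithm for finding them. Such an algorithm, and an extension to conic constraints, are left open.

## References

[1] Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360.

[2] Dempe, S. (1993). Directional differentiability of optimal solutions under Slater's condition. *Mathematical Programming*, 59:49–69.

[3] DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica*, 7:51–150.

[4] DeVore, R. A. and Sharpley, R. C. (1984). Maximal functions measuring smoothness. *Memoirs of the American Mathematical Society*, 47(293).

[5] Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75:4673–4674.

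[6] Fiacco, A. V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press.

[7] Frazier, M. and Jawerth, B. (1985). Decomposition of Besov spaces. *Indiana University Mathematics Journal*, 34:777–799.

[8] Gfrerer, H. (1987). Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification. In *Parametric Optimization and Related Topics*. Akademie-Verlag, Berlin.

[9] Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 12:1001–1021.

[10] Khatana, B. and Panda, G. (2025). Second order directional derivative of optimal solution function in parametric programming problem. Preprint, Optimization Online.

[11] Kojima, M. (1980). Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press.

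[12] Liu, J. (1995). Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections. *SIAM Journal on Control and Optimization*, 33(4):1040–1060.

[13] Mestres, P., Allibhoy, A., and Cortés, J. (2023). Regularity properties of optimization-based controllers. arXiv:2311.13167.

[14] Parusiński, A. and Rainer, A. (2018). Optimal Sobolev regularity of roots of polynomials. *Annales Scientifiques de l'École Normale Supérieure*, 51:1343–1387.

[15] Ralph, D. and Dempe, S. (1995). Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172.

[16] Robinson, S. M. (1982). Generalized equations and their solutions, part II: applications to nonlinear programming. *Mathematical Programming Study*, 19:200–221.

[17] Shapiro, A. (1988). Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. *SIAM Journal on Control and Optimization*, 26(3):628–645.

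[18] Triebel, H. (1992). *Theory of Function Spaces II*. Birkhäuser.
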